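\documentclass[11pt]{article}
\usepackage{mathtools,amsthm,amssymb,mathrsfs}
\usepackage[margin=0.75in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dd}{{\rm d}}
\newcommand{\wht}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Tm}{\mathcal T_m}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\numberwithin{equation}{section}

\title{The Exact Convergence Rate of the Multi-marginal Schr\"odinger Bridge Problem with Marginal Constraints from SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-marginal Schr\"odinger bridge built from $m+1$ marginals of a stochastic differential equation (SDE) on $[0,T]$ with temperature $\tau$ and a time-dependent gradient drift. We bound its KL error from above and from below, with universal constants, by a modulus that measures how far the drift along the solution is from a martingale. The drift may be discontinuous in time and space, and the initial law may be singular. For equally spaced times, we deduce that the error is $O(m^{-2})$ if and only if the solution has a square integrable mean acceleration $a$, and that $m^2$ times the error then converges to $\frac{T^2}{24\tau}\int_0^T\E|a_t|^2\,\dd t$. This improves the $O(m^{-1})$ bound of Yao, Kim and Schiebinger and, for the Brownian reference, the $O(m^{-2})$ bound that Tangpi, Wong and Zhang obtained for smooth positive marginals.
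\end{abstract}

\section{Introduction}
In trajectory inference one observes the marginals of a diffusion at finitely many times and estimates its law by a Schr\"odinger bridge through them~\cite{lavenant,chizat}. Even exact marginals leave an error, caused by the gaps between the observation times. Yao, Kim and Schiebinger~\cite{yks} bounded this error by $O(m^{-1})$ in KL divergence, where $m$ is the number of gaps. Tangpi, Wong and Zhang~\cite{twz} recently obtained $O(m^{-2})$ for smooth positive marginals on the torus.

These results give sufficient conditions for a rate. This paper gives conditions that are also necessary. Theorem~\ref{thm:main} identifies the quantity that governs the error, for smooth and rough drifts alike, with constants independent of the dimension and of the initial law. Theorem~\ref{thm:second} determines exactly when the rate is $m^{-2}$, computes the leading constant, and shows that no faster rate occurs unless the error vanishes.

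\subsection{Multi-marginal Schr\"odinger bridge}
We use the following notation.
\begin{itemize}
\item The state space $\X$ is $\mathbb R^d$ or the flat torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Functions on $\mathbb T^d$ are regarded as periodic functions on $\mathbb R^d$. Increments of a path in $\mathbb T^d$ are those of a continuous lift.
\item $Z$ is the canonical process on the space of continuous paths, and $(\mathcal F_t)$ is its filtration. For a path law $R$, we write $R_t$ for the law of $Z_t$ and $R_{[s,t]}$ for the law of $Z|_{[s,t]}$.
\item $W^\mu_{[s,t]}$ is the law on $[s,t]$ of Brownian motion with variance $\tau>0$ per unit time, started at time $s$ from $\mu$.
\item $\KL(P\,\|\,Q)=\E_P[\log(\dd P/\dd Q)]$ if $P\ll Q$, and $\KL(P\,\|\,Q)=\infty$ otherwise.
\item A grid $\Tm$ is a sequence $0=t_0<\dots<t_m=T$. We put $h_j=t_j-t_{j-1}$ and $\Delta_m=\max_jh_j$.
\end{itemize}
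Given probability measures $(\rho_t)$ on $\X$, the multi-marginal Schr\"odinger bridge on the grid $\Tm$ is
\begin{align}\label{eq:MSB}
\wht R^{\Tm}=\argmin_{R:\ R_{t_j}=\rho_{t_j},\ j=0,\dots,m}\KL\big(R\,\|\,W^{\rho_0}_{[0,T]}\big).
\end{align}
In~\cite{yks}, $\rho_0$ has finite entropy and the reference is reversible Brownian motion. This changes the objective by a constant and gives the same minimizer. The form~\eqref{eq:MSB} also makes sense for singular $\rho_0$.

\subsection{Exact convergence rate with marginal constraints from an SDE}
\begin{Assumption}\label{as:SDE}
The measure $\rho_t$ is the time-$t$ marginal of the law $R^\ast$ of the solution of
\begin{align}\label{eq:SDE}
\dd Z_t=\nabla\Psi(t,Z_t)\,\dd t+\sqrt\tau\,\dd B_t,\qquad Z_0\sim\rho_0,
\end{align}
where $\rho_0$ is any probability measure with finite second moment. The potential is a sum $\Psi=\Psi^{(1)}+\Psi^{(2)}$ of Borel functions on $[0,\infty)\times\X$. For every $t$, the function $\Psi^{(1)}(t,\cdot)$ is $K$-Lipschitz and the function $\Psi^{(2)}(t,\cdot)$ has an $L$-Lipschitz gradient. The map $t\mapsto\nabla\Psi^{(2)}(t,0)$ is locally bounded. We set
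$$\Gamma=K^2/\tau+L.$$
\end{Assumption}

No continuity in time is assumed. We put $\nabla\Psi^{(1)}=0$ where the gradient does not exist. The drift has linear growth, so Girsanov's theorem gives a weak solution, unique in law~\cite[Section 5.3]{ks}. This solution is Markov, $\sup_{t\le T}|Z_t|$ is square integrable, and $\rho_t$ is absolutely continuous for $t>0$. Its entropy relative to $W^{\rho_0}_{[0,T]}$ is finite, so~\eqref{eq:MSB} has a unique solution by Proposition~\ref{prop:csiszar} below.

Write $\E$ for expectation under $R^\ast$, $\E_r=\E[\,\cdot\,|\,\mathcal F_r]$, and $\|Y\|=(\E|Y|^2)^{1/2}$. The error we study is
$$\mathcal E(\Tm)=\KL\big(R^\ast_{[0,T]}\,\|\,\wht R^{\Tm}\big).$$
We denote it by $\mathcal E_T(m)$ when $t_j=jT/m$. Define the drift process, its martingale defect, and the associated modulus by
\begin{align*}
V_t=\nabla\Psi(t,Z_t),\qquad \delta(r,t)=\E_rV_t-V_r,\qquad
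\omega_T(h)^2=\sup_{0<u\le h}\int_0^{(T-u)_+}\|\delta(r,r+u)\|^2\,\dd r .
\end{align*}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:SDE} holds.
\begin{enumerate}
\item[(a)] For every grid with $\Gamma\Delta_m\le1/72$,
$$\mathcal E(\Tm)\le\frac{10}{\tau}\,\omega_{T+\Delta_m}(\Delta_m)^2 .$$
\item[(b)] For every $m\ge1$,
$$\frac1{m+1}\sum_{k=m}^{2m}\mathcal E_T(k)\ge\frac{1}{2592\,\tau}\,\omega_T(T/m)^2 .$$
\end{enumerate}
In particular, for each $\alpha>0$, we have $\mathcal E_T(m)=O(m^{-\alpha})$ for every $T$ if and only if $\omega_T(h)^2=O(h^\alpha)$ as $h\to0$ for every $T$.
\end{theorem}

Part (a) uses the drift up to one mesh length after $T$. If $\Psi$ is given only on $[0,T]$, any extension satisfying Assumption~\ref{as:SDE} may be used. The average in (b) cannot be dropped: for $\Psi(t,x)=x\mathbf 1_{t\ge T/2}$ on $\mathbb R$, the error vanishes for even $m$ and is positive for odd $m$.

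Since $\|\delta(r,t)\|\le\|V_t-V_r\|$, continuity of translations in $L^2$ shows that the error always tends to zero with $\Delta_m$. The same inequality gives the rate $O(\Delta_m)$ of~\cite{yks} as soon as $\nabla\Psi$ is Lipschitz in space and $\frac12$-H\"older in time.

To describe the fastest rate, let $\mathcal H_T$ be the closed subspace of $L^2([0,T];L^2(R^\ast;\mathbb R^d))$ consisting of the processes $a$ such that $a_t$ is $\mathcal F_t$-measurable for a.e.\ $t$. We say that $Z$ \emph{has acceleration} $a\in\mathcal H_T$ if
\begin{align}\label{eq:acc}
\delta(r,t)=\int_r^t\E_ra_v\,\dd v\qquad\text{for a.e. }(r,t)\text{ with }0<r<t<T .
\end{align}
This is the second mean forward derivative of $Z$ in the sense of Nelson~\cite{nelson}. It is unique when it exists; see~\eqref{eq:au}. We then put $A(s,t)=\int_s^t\|a_v\|^2\,\dd v$.

\begin{theorem}\label{thm:second}
Suppose Assumption~\ref{as:SDE} holds and fix $T$. Then $\mathcal E_T(m)=O(m^{-2})$ if and only if $Z$ has an acceleration $a\in\mathcal H_T$. In that case,
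\begin{align}\label{eq:nonasym}
\mathcal E(\Tm)\le\frac1\tau\sum_{j=1}^mh_j^2A(t_{j-1},t_j)\le\frac{A(0,T)}{\tau}\,\Delta_m^2\qquad\text{whenever }\Gamma\Delta_m\le\frac1{72},
\end{align}
and, uniformly over grids as $\Delta_m\to0$,
\begin{align}\label{eq:asym}
\mathcal E(\Tm)=\frac1{24\tau}\sum_{j=1}^mh_j^2A(t_{j-1},t_j)+o(\Delta_m^2).
\end{align}
In particular $m^2\mathcal E_T(m)\to T^2A(0,T)/(24\tau)$. Moreover, $\mathcal E_T(m)=o(m^{-2})$ holds only if $\mathcal E_T(m)=0$ for all large $m$.
\end{theorem}

We give two explicit consequences. The first covers the setting of~\cite{yks}.

\begin{corollary}\label{cor:smooth}
Let $\X=\mathbb T^d$, let $\Psi\in\mathcal C^{2,4}([0,T]\times\X)$, and let $\rho_0$ be arbitrary. Put $\mathcal U=\partial_t\Psi+\frac\tau2\Delta\Psi+\frac12|\nabla\Psi|^2$. Then~\eqref{eq:nonasym} and~\eqref{eq:asym} hold with $a_t=\nabla\mathcal U(t,Z_t)$ and $\Gamma=\sup|\nabla^2\Psi|_{\rm op}$. In particular,
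$$\lim_{m\to\infty}m^2\,\mathcal E_T(m)=\frac{T^2}{24\tau}\int_0^T\!\!\int_{\X}|\nabla\mathcal U(t,x)|^2\,\rho_t(\dd x)\,\dd t .$$
\end{corollary}

The second gives the exact order of the error for every time-independent Lipschitz potential on the torus.

\begin{corollary}\label{cor:fourier}
Let $\Psi(x)=\sum_{k\in\mathbb Z^d}c_ke^{ik\cdot x}$ be Lipschitz on $\mathbb T^d$, and let $\rho_0$ have a density bounded above and away from zero. Then, for all large $m$ and with constants independent of $m$,
\begin{align}\label{eq:fourier}
\mathcal E_T(m)\asymp\sum_{k\in\mathbb Z^d}|k|^2|c_k|^2\min\Big\{1,\frac{|k|^4}{m^2}\Big\}.
\end{align}
\end{corollary}

In this setting the error is therefore $O(m^{-2})$ exactly when $\Psi\in H^3(\mathbb T^d)$. For $\Psi(x)={\rm dist}(x,0)$ on the circle, it is of order $m^{-1/2}$. For $\Psi(x)=\sum_{n\ge0}2^{-n(1+\alpha)}\cos(2^nx_1)$ with $0<\alpha<2$, it is of order $m^{-\alpha}$. Thus every exponent in $(0,2]$ occurs.

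These results follow from estimates for a single interval. The process $Z_{t/\tau}$ solves~\eqref{eq:SDE} with temperature $1$ and potential $\tau^{-1}\Psi(t/\tau,\cdot)$. This time change preserves $\mathcal E(\Tm)$ and $\Gamma\Delta_m$, and it divides $\omega^2$ and $h_j^2A(t_{j-1},t_j)$ by $\tau$. It is therefore enough to treat $\tau=1$. In that case, put $\Psi_t=\Psi(t,\cdot)$ and define
$$S_u\varphi(x)=\log\int_{\mathbb R^d}(2\pi u)^{-d/2}e^{\varphi(y)-|y-x|^2/2u}\,\dd y,\qquad
e(r,t)=\nabla S_{t-r}\Psi_t(Z_r)-V_r .$$
Let $\wht R^{s,t}$ minimize $\KL(R\,\|\,W^{\rho_s}_{[s,t]})$ subject to $R_s=\rho_s$ and $R_t=\rho_t$, and let
$$D(s,t)=\KL\big(R^\ast_{[s,t]}\,\|\,\wht R^{s,t}\big).$$

\begin{theorem}[The $m=1$ case]\label{thm:one}
Suppose Assumption~\ref{as:SDE} holds with $\tau=1$. Let $0\le s<t$ and $h=t-s$.
\begin{enumerate}
\item[(i)] For $0<u<h$,
\begin{align}\label{eq:one-lower}
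D(s,t)\ge\frac18\int_s^{t-u}\|\delta(r,r+u)\|^2\,\dd r .
\end{align}
\item[(ii)] If $t'\ge t$ and $\Gamma(t'-s)\le1/36$, then
\begin{align}\label{eq:one-upper}
D(s,t)\le\frac12\int_s^t\|e(r,t')\|^2\,\dd r .
\end{align}
If $\Gamma h\le1/36$, then $|\nabla S_h\Psi_t(x)|\le C(1+|x|)$, with $C$ uniform for $s,t$ in bounded sets, and
\begin{align}\label{eq:one-volterra}
\|e(s,t)-\delta(s,t)\|\le\frac32\int_0^h\sqrt{\Gamma/v}\;\|e(t-v,t)\|\,\dd v .
\end{align}
\item[(iii)] Suppose that $Z$ has acceleration $a\in\mathcal H_T$ and $t\le T$. Write $A=A(s,t)$. If $\Gamma h\le1/72$, then $D(s,t)\le h^2A$. Further, let $\chi\in\mathcal C^1(\X)$ satisfy $|\nabla\chi|\le M$, and put
$$\eta=3\sqrt{\big((K+hM/2)^2+L\big)h},\qquad
\sigma^2=\int_s^t\Big(\|a_v-\nabla\chi(Z_s)\|^2+\|a_v-\nabla\chi(Z_t)\|^2\Big)\dd v .$$
If $\eta\le1/2$, then
\begin{align}\label{eq:one-sharp}
\Big|\sqrt{2D(s,t)}-h\sqrt{A/12}\Big|\le h\big(\eta\sqrt A+3\sigma\big).
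\end{align}
\end{enumerate}
\end{theorem}

\subsection{Related literature}
Lavenant, Zhang, Kim and Schiebinger~\cite{lavenant} showed that a regular gradient diffusion minimizes the entropy among processes that share all its marginals. Convergence of the problems with finitely many constraints, without a rate, is treated in~\cite{mohamed}. For a stationary Langevin diffusion, Agarwal, Harchaoui, Mulcahy and Pal~\cite{agarwal} proved an $o(h^2)$ entropy estimate for one step of length $h$; see also~\cite{agarwal2,mp}. Our starting point is the following bound for time-dependent drifts.

\begin{proposition}[Theorem 1.1 of~\cite{yks}]
Let $\X=\mathbb T^d$, let $\Psi\in\mathcal C^{2,4}([0,T]\times\X)$, and let $\rho_0$ have finite entropy. Then $\mathcal E(\Tm)\le C\Delta_m$.
\end{proposition}

The constant in its proof involves $\sup_{t,x}|\nabla\log\rho_t(x)|$, which plays no role here. The best previous rate that we know is the following.

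\begin{proposition}[Theorem 2.2 and Proposition 3.7 of~\cite{twz}]
Let $T=\tau=1$, and let the marginals have a strictly positive density in $\mathcal C^\infty([0,1]\times\mathbb T^d)$. Let the reference diffusion have drift $b\in H^1([0,1];H^s(\mathbb T^d))$ with $s>(d+1)/2$. Then the entropy of the minimizer with all marginals prescribed, relative to the minimizer with $m+1$ equally spaced marginals prescribed, is $O(m^{-\min(s,2)})$.
\end{proposition}

That paper also gives an example in which the order $m^{-2}$ is attained. It allows a drift in the reference process, which we do not consider. For $b=0$ its hypotheses make the potential smooth, so Corollary~\ref{cor:smooth} applies and supplies the exact limit. For smooth positive marginals on the torus, Yao, Kim and Schiebinger~\cite{yks2} also expand the entropic cost between nearby marginals to any order, with coefficients obtained from a system of equations. The contributions here are the two-sided estimate for rough drifts, the converse statements, the dimension-free constants, and formula~\eqref{eq:asym} under a hypothesis that is necessary for second-order convergence.

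Several ingredients of the proof come from earlier work. The drift of a Schr\"odinger bridge is known to be a martingale; see for example~\cite{lehec}. Variations that fix the endpoints of a path belong to the stochastic calculus of variations~\cite{yasue,zambrini}. Comparing the potential on each interval with a solution of the Hamilton--Jacobi--Bellman equation is the method of~\cite{twz}, and a direct comparison of drifts was suggested in~\cite[Remark 1]{yks}. The covariance bound in Step 2 below follows Brigati and Pedrotti~\cite{bp}. The scheme of direct, converse and saturation theorems, and the use of several uniform grids in the converse, come from spline approximation~\cite{dl}.

We use two standard facts about relative entropy.

\begin{proposition}[Theorems 2.1 and 2.2 of~\cite{csiszar}]\label{prop:csiszar}
Let $W$ be a probability measure. Let $\mathscr C$ be a convex set of probability measures that is closed in total variation and contains an element of finite entropy relative to $W$. Then $\KL(\cdot\,\|\,W)$ has a unique minimizer $\wht R$ on $\mathscr C$, and
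$$\KL(R\,\|\,\wht R)\le\KL(R\,\|\,W)-\KL(\wht R\,\|\,W)\qquad\text{for all }R\in\mathscr C .$$
\end{proposition}

The other is the Donsker--Varadhan inequality: for probability measures $P,Q$ and $F\in L^1(P)$,
\begin{align}\label{eq:DV}
\E_PF\le\KL(P\,\|\,Q)+\log\E_Qe^F .
\end{align}

\section{Proof of Main Results}
Throughout this section $\tau=1$. In Section~\ref{sec:many} we split the error into two-marginal errors and deduce the main results from Theorem~\ref{thm:one}. Section~\ref{sec:one} proves that theorem. The lower bounds come from perturbing paths without moving their endpoints (\textbf{Step 1}). For the upper bounds we estimate the Hessian of $S_u\varphi$ (\textbf{Step 2}) and use it to compare the drift $\nabla S_u\varphi$ with a martingale under $R^\ast$ (\textbf{Step 3}). A correction of the terminal potential then gives the sharp constant (\textbf{Step 4}).

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:second} and the corollaries, assuming Theorem~\ref{thm:one}}\label{sec:many}
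We first recall the decomposition~\cite[(2.1)]{yks}. If $R$ is admissible in~\eqref{eq:MSB}, the chain rule and the convexity of relative entropy give
$$\KL\big(R\,\|\,W^{\rho_0}_{[0,T]}\big)\ge\sum_{j=1}^m\KL\big(R_{[t_{j-1},t_j]}\,\|\,W^{\rho_{t_{j-1}}}_{[t_{j-1},t_j]}\big),$$
with equality if $R$ has the Markov property at the grid times. Hence $\wht R^{\Tm}$ is the Markov concatenation of the bridges $\wht R^{t_{j-1},t_j}$. Since $R^\ast$ is Markov and has the same marginals at the grid times, the chain rule yields
\begin{align}\label{eq:sum}
\mathcal E(\Tm)=\sum_{j=1}^mD(t_{j-1},t_j).
\end{align}
We also have $\delta(r,r+u+v)=\delta(r,r+u)+\E_r\delta(r+u,r+u+v)$, and therefore
\begin{align}\label{eq:subadd}
\omega_T(nh)\le n\,\omega_T(h)\qquad\text{for integers }n\ge1 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For any horizon $T$, and for $0<u\le T$ with $\Gamma u\le1/36$, let
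$$N_T(u)=\Big(\int_0^{T-u}\|e(r,r+u)\|^2\,\dd r\Big)^{1/2}.$$
This is bounded in $u$ by the growth bound in Theorem~\ref{thm:one}(ii). By~\eqref{eq:one-volterra} and Minkowski's inequality,
\begin{align}\label{eq:e-delta}
\Big(\int_0^{T-u}\|e(r,r+u)-\delta(r,r+u)\|^2\,\dd r\Big)^{1/2}
\le\frac32\int_0^u\sqrt{\Gamma/v}\;N_T(v)\,\dd v\le3\sqrt{\Gamma u}\,\sup_{v\le u}N_T(v).
\end{align}
As $3\sqrt{\Gamma u}\le1/2$, this gives $\sup_{v\le u}N_T(v)\le\omega_T(u)+\frac12\sup_{v\le u}N_T(v)$, that is,
\begin{align}\label{eq:N}
\sup_{v\le u}N_T(v)\le2\,\omega_T(u).
\end{align}
Apply~\eqref{eq:one-upper} on $[t_{j-1},t_j]$, average over $t'\in[t_j,t_j+\Delta_m]$, and sum over $j$. The lag $u=t'-r$ satisfies $u\le2\Delta_m$ and $r+u\le T+\Delta_m$. Therefore
$$\mathcal E(\Tm)\le\frac1{2\Delta_m}\int_0^{2\Delta_m}N_{T+\Delta_m}(u)^2\,\dd u
\le2\,\omega_{T+\Delta_m}(\Delta_m)^2+2\,\omega_{T+\Delta_m}(2\Delta_m)^2 .$$
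By~\eqref{eq:subadd}, the right side is at most $10\,\omega_{T+\Delta_m}(\Delta_m)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $0<u\le T/(9m)$ and $r\in[0,T-u]$. Call $k\in\{m,\dots,2m\}$ \emph{bad} if the open interval $(r,r+u)$ contains a multiple of $T/k$, and \emph{good} otherwise. We claim that at least $(m+1)/4$ values of $k$ are good.

Put $x=(r+u/2)/T$. By the symmetry $t\mapsto T-t$ we may assume $x\le1/2$. If $k$ is bad, then $|kx-p|<1/9$ for some integer $p\ge1$. We may assume that a bad $k$ exists, and then $x>4/(9m)$. The integer $\ell=\lceil2/(9x)\rceil$ thus satisfies
$$\ell\le\frac{m+1}2,\qquad\frac29\le\ell x\le\frac29+\frac12<\frac79 .$$
So $\ell x$ is at distance at least $2/9$ from $\mathbb Z$, and $k$ and $k+\ell$ cannot both be bad. There are $m+1-\ell\ge(m+1)/2$ pairs $\{k,k+\ell\}$ in $\{m,\dots,2m\}$. Each contains a good value, and each value lies in at most two pairs. This proves the claim.

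If $k$ is good, then $[r,r+u]$ lies in one interval of the uniform grid with $k$ intervals. Hence~\eqref{eq:sum} and~\eqref{eq:one-lower} give
$$\sum_{k=m}^{2m}\mathcal E_T(k)\ge\frac{m+1}{32}\int_0^{T-u}\|\delta(r,r+u)\|^2\,\dd r .$$
Take the supremum over $u$ and use~\eqref{eq:subadd} with $n=9$. Since $32\cdot81=2592$, part (b) follows. The last assertion of the theorem follows from (a), (b), and the monotonicity of $\omega_T(h)$ in $T$ and $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
If $Z$ has an acceleration, then~\eqref{eq:nonasym} follows from~\eqref{eq:sum} and Theorem~\ref{thm:one}(iii). In particular $\mathcal E_T(m)=O(m^{-2})$.

Conversely, suppose $\mathcal E_T(m)=O(m^{-2})$. Theorem~\ref{thm:main}(b) gives $\omega_T(u)=O(u)$. The processes
$$a^u_r=u^{-1}\delta(r,r+u)\,\mathbf 1_{r\le T-u}$$
are therefore bounded in $\mathcal H_T$. Let $a\in\mathcal H_T$ be a weak limit along a sequence $u\to0$. For $r<t<T-u$,
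$$\int_r^t\E_ra^u_v\,\dd v=\E_r\Big[\frac1u\int_t^{t+u}V_v\,\dd v-\frac1u\int_r^{r+u}V_v\,\dd v\Big].$$
Along the sequence, the left side converges weakly in $L^2(R^\ast)$ to $\int_r^t\E_ra_v\,\dd v$. The right side converges to $\delta(r,t)$ whenever $r$ and $t$ are Lebesgue points of $V:[0,T]\to L^2(R^\ast)$. Thus~\eqref{eq:acc} holds.

Now let $a$ be an acceleration. To prove~\eqref{eq:asym}, we first approximate $a$ by gradients. By~\eqref{eq:acc} and Fubini's theorem, for a.e.\ $u$ we have
$$\|a^u_r-a_r\|\le\frac1u\int_r^{r+u}\|a_v-a_r\|\,\dd v\qquad\text{for a.e. }r\le T-u .$$
Continuity of translations in $L^2$ gives
\begin{align}\label{eq:au}
a^u\to a\quad\text{in }\mathcal H_T\quad\text{as }u\to0\text{ outside a null set.}
\end{align}
We have already seen that $\omega_T(u)=O(u)$. By~\eqref{eq:e-delta} and~\eqref{eq:N}, the process $u^{-1}e(r,r+u)\mathbf 1_{r\le T-u}$ is within $O(\sqrt u)$ of $a^u$ in $\mathcal H_T$. This process equals $\nabla\chi^u(r,Z_r)$, where
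$$\chi^u(r,\cdot)=u^{-1}\big(S_u\Psi_{r+u}-\Psi_r\big)\mathbf 1_{0\le r\le T-u},\qquad|\nabla\chi^u(r,x)|\le C_u(1+|x|).$$
Subtract $\chi^u(r,0)$, so that $|\chi^u(r,x)|\le C_u(1+|x|)^2$. If $\X=\mathbb R^d$, multiply by $\zeta(x/n)$, where $\zeta$ is a smooth compactly supported function equal to $1$ near $0$. The resulting gradients are bounded for each $n$, are dominated by a fixed multiple of $1+|x|$, and converge pointwise as $n\to\infty$. Finally, mollify in $(r,x)$. The gradients then converge boundedly and Lebesgue-a.e., hence in $L^2(\rho_r(\dd x)\,\dd r)$. We conclude that for each $\varepsilon>0$ there is a smooth $\chi$ on $[0,T]\times\X$ with bounded $\nabla\chi$ such that
$$\int_0^T\|a_v-\nabla\chi(v,Z_v)\|^2\,\dd v\le\varepsilon^2 .$$

Apply~\eqref{eq:one-sharp} on $[t_{j-1},t_j]$ with the function $\chi(t_j,\cdot)$, and call the corresponding parameters $\eta_j$ and $\sigma_j$. The map $(t,r)\mapsto\nabla\chi(t,Z_r)\in L^2(R^\ast)$ is uniformly continuous on $[0,T]^2$. Hence, uniformly over grids as $\Delta_m\to0$, we have $\max_j\eta_j\to0$ and $\sum_j\sigma_j^2\le2\varepsilon^2+o(1)$. By~\eqref{eq:sum} and the triangle inequality in $\ell^2$,
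$$\Big|\sqrt{2\mathcal E(\Tm)}-\Big(\frac1{12}\sum_jh_j^2A(t_{j-1},t_j)\Big)^{1/2}\Big|\le\Delta_m\big(3\sqrt2\,\varepsilon+o(1)\big).$$
Both terms on the left are $O(\Delta_m)$ and $\varepsilon$ is arbitrary, so~\eqref{eq:asym} follows.

If $\mathcal E_T(m)=o(m^{-2})$, then an acceleration exists and~\eqref{eq:asym} forces $A(0,T)=0$. By~\eqref{eq:nonasym}, the error vanishes for all large $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Set $\Psi_t=\Psi_T$ for $t>T$ and take $\Psi^{(1)}=0$. On $[0,T]$, It\^o's formula gives $\dd V_t=\nabla\mathcal U(t,Z_t)\,\dd t+\nabla^2\Psi(t,Z_t)\,\dd B_t$. Hence~\eqref{eq:acc} holds with $a_t=\nabla\mathcal U(t,Z_t)$, and Theorem~\ref{thm:second} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
The diffusion is reversible for the probability measure $\pi\propto e^{2\Psi}\dd x$, which is comparable to Lebesgue measure. Its semigroup $P_u$ is self-adjoint on $L^2(\pi)$. Since $\nabla\Psi$ is bounded, the generator $\mathcal L=\frac12\Delta+\nabla\Psi\cdot\nabla$ has domain $H^2(\mathbb T^d)$. By invariance of $\pi$, the bounds $c\pi\le\rho_0\le C\pi$ pass to every $\rho_r$. Hence
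$$\|\delta(r,r+u)\|\asymp q(u):=\|(I-P_u)\nabla\Psi\|_{L^2(\pi)} .$$
By the spectral theorem, $q$ is nondecreasing and $q(2u)\le2q(u)$. Put $h=T/m$. For large $m$, Theorem~\ref{thm:main}(a) gives $\mathcal E_T(m)\lesssim q(h)^2$. Applying~\eqref{eq:one-lower} with $u=h/2$ on each interval gives $\mathcal E_T(m)\gtrsim q(h)^2$.

For $z\ge0$ we have $(1-e^{-z})^2\asymp z^2/(1+z^2)=\min_{y\in\mathbb R}\{(1-y)^2+z^2y^2\}$. The spectral theorem therefore gives
$$q(h)^2\asymp\inf_{g\in H^2(\mathbb T^d;\mathbb R^d)}\Big\{\|\nabla\Psi-g\|_{L^2}^2+h^2\|\mathcal Lg\|_{L^2}^2\Big\}.$$
Integration by parts and the Poincar\'e inequality, for Lebesgue measure and for $\pi$, show that $\|\nabla g\|_{L^2}\lesssim\|\Delta g\|_{L^2}$ and $\|\nabla g\|_{L^2}\lesssim\|\mathcal Lg\|_{L^2}$. Thus $\|\mathcal Lg\|_{L^2}\asymp\|\Delta g\|_{L^2}$. Replacing $\mathcal L$ by $\Delta$ and minimizing over each Fourier coefficient of $g$ gives~\eqref{eq:fourier}.
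\end{proof}

\subsection{Proof of Theorem~\ref{thm:one} (the $m=1$ case)}\label{sec:one}
Write $W=W^{\rho_s}_{[s,t]}$, $\wht R=\wht R^{s,t}$ and $D=D(s,t)$. Girsanov's theorem gives $\KL(R^\ast_{[s,t]}\,\|\,W)=\frac12\int_s^t\|V_r\|^2\,\dd r$. In particular $D<\infty$, by Proposition~\ref{prop:csiszar}.

\bigskip
\noindent\underline{\bf Step 1: Lower bounds.}
Let $\psi$ be a bounded, progressively measurable, $\mathbb R^d$-valued functional of the path on $[s,t]$, with $\int_s^t\psi_r\,\dd r=0$ for every path. We show that
\begin{align}\label{eq:variation}
\Big|\E\int_s^t\psi_r\cdot V_r\,\dd r\Big|\le\sqrt{2D}\,\Big(\int_s^t\|\psi_r\|^2\,\dd r\Big)^{1/2},
\end{align}
and we deduce~\eqref{eq:one-lower} and the lower bound in~\eqref{eq:one-sharp}.

\begin{proof}
Replacing $\dd\wht R/\dd W$ by its conditional expectation under $W$ given $(Z_s,Z_t)$ preserves the constraints and does not increase the entropy. By uniqueness, $\dd\wht R/\dd W=p(Z_s,Z_t)$ for some function $p$.

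Let $F=\int_s^t\psi_r\cdot\dd Z_r-\frac12\int_s^t|\psi_r|^2\,\dd r$. Under the probability measure $e^FW$, the variable $Z_s$ has law $\rho_s$, and $Z_r-Z_s-\int_s^r\psi_v\,\dd v$ is a Brownian motion independent of $Z_s$. The integral vanishes at $r=t$. So $(Z_s,Z_t)$ has the same law under $e^FW$ as under $W$, and
$$\E_{\wht R}\,e^F=\E_W\big[e^Fp(Z_s,Z_t)\big]=\E_W\big[p(Z_s,Z_t)\big]=1 .$$
By~\eqref{eq:DV}, $D\ge\E F=\E\int_s^t(\psi_r\cdot V_r-\frac12|\psi_r|^2)\,\dd r$. Replacing $\psi$ by $\lambda\psi$ and optimizing over $\lambda\in\mathbb R$ gives~\eqref{eq:variation}.

To prove~\eqref{eq:one-lower}, use the Markov property to write $\delta(r,r+u)=g(r,Z_r)$ with $g$ Borel. For $n\ge1$, put
$$\theta_r=g(r,Z_r)\,\mathbf 1_{|g(r,Z_r)|\le n}\,\mathbf 1_{s\le r\le t-u},\qquad\psi_r=\theta_{r-u}-\theta_r .$$
Then $\int_s^t\psi_r\,\dd r=0$ and $\int\|\psi_r\|^2\,\dd r\le4\int\|\theta_r\|^2\,\dd r$. Moreover,
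$$\E\int_s^t\psi_r\cdot V_r\,\dd r=\E\int_s^{t-u}\theta_r\cdot(V_{r+u}-V_r)\,\dd r=\int_s^{t-u}\|\theta_r\|^2\,\dd r .$$
Thus~\eqref{eq:variation} gives $\int\|\theta_r\|^2\,\dd r\le8D$. Letting $n\to\infty$ proves~\eqref{eq:one-lower}.

In the setting of (iii), take $\xi=\nabla\chi(Z_s)$ and $\psi_r=(r-\frac{s+t}2)\xi$. By~\eqref{eq:acc}, the function $r\mapsto\E[\xi\cdot V_r]$ agrees a.e.\ on $[s,t]$ with an absolutely continuous function whose derivative is $\E[\xi\cdot a_r]$. Let $w(r)=(r-s)(t-r)/2$, so that $\int_s^tw=h^3/12$ and $\int_s^tw^2=h^5/120$. Integration by parts gives
$$\E\int_s^t\psi_r\cdot V_r\,\dd r=\int_s^tw(r)\,\E[\xi\cdot a_r]\,\dd r\ge\frac{h^3}{12}\|\xi\|^2-\frac{h^{5/2}}{\sqrt{120}}\|\xi\|\,\sigma .$$
Also $\int_s^t\|\psi_r\|^2\,\dd r=h^3\|\xi\|^2/12$ and $\sqrt h\,\|\xi\|\ge\sqrt A-\sigma$. Hence~\eqref{eq:variation} yields
\begin{align}\label{eq:sharp-lower}
\sqrt{2D}\ge\frac{h^{3/2}\|\xi\|}{\sqrt{12}}-\frac{h\sigma}{\sqrt{10}}\ge h\big(\sqrt{A/12}-\sigma\big),
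\end{align}
where the first inequality is trivial if $\xi=0$.
\end{proof}

\bigskip
\noindent\underline{\bf Step 2: A Hessian bound.}
Let $\varphi=\varphi_1+\varphi_2$ be a function on $\X$, where $\varphi_1$ is $K'$-Lipschitz and $\nabla\varphi_2$ is $L$-Lipschitz. Put $\Gamma'=K'^2+L$. We show that, for $u>0$ with $\Gamma'u\le1/36$,
\begin{align}\label{eq:hessian}
|\nabla^2S_u\varphi(x)|_{\rm op}\le\kappa(u):=\frac32\sqrt{\Gamma'/u},\qquad|\nabla S_u\varphi(x)|\le C(1+|x|),
\end{align}
where $C$ depends only on $K'$, $L$, $d$ and an upper bound for $|\nabla\varphi_2(0)|$.

\begin{proof}
The function $S_u\varphi(x)$ is finite and smooth in $(u,x)$ for $u>0$ with $Lu<1$. Define probability measures on $\mathbb R^d$ by
$$\nu(\dd y)\propto e^{\varphi(y)-|y-x|^2/2u}\,\dd y,\qquad\nu_2(\dd y)\propto e^{\varphi_2(y)-|y-x|^2/2u}\,\dd y .$$
Differentiation under the integral and integration by parts give
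\begin{align}\label{eq:cov}
\nabla S_u\varphi(x)=\frac1u\E_\nu[y-x]=\E_\nu[\nabla\varphi(y)],\qquad\nabla^2S_u\varphi(x)=\frac1u\Cov_\nu\big(\nabla\varphi(y),y\big).
\end{align}
The measure $\nu_2$ is $\lambda$-strongly log-concave, with $\lambda=1/u-L\ge35/(36u)$. It therefore satisfies the Poincar\'e, logarithmic Sobolev and Talagrand inequalities with this constant~\cite{bgl}. By the first, a $1$-Lipschitz function has variance at most $1/\lambda$ under $\nu_2$. By the other two, the quadratic Wasserstein distance satisfies
$$\mathcal W_2(\nu,\nu_2)^2\le\frac2\lambda\KL(\nu\,\|\,\nu_2)\le\frac1{\lambda^2}\E_\nu|\nabla\varphi_1|^2\le\frac{K'^2}{\lambda^2}.$$
Using an optimal coupling, we see that a $1$-Lipschitz function has standard deviation under $\nu$ at most
$$\lambda^{-1/2}+K'/\lambda\le\Big(\sqrt{\tfrac{36}{35}}+\tfrac6{35}\Big)\sqrt u\le\tfrac65\sqrt u .$$
Thus, for a unit vector $z$, the standard deviation of $z\cdot y$ is at most $\frac65\sqrt u$, and that of $z\cdot\nabla\varphi(y)$ is at most $K'+\frac65L\sqrt u$. Since $K'\le\sqrt{\Gamma'}$ and $L\sqrt u\le\sqrt{\Gamma'}/6$, the Cauchy--Schwarz inequality in~\eqref{eq:cov} gives
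$$|\nabla^2S_u\varphi(x)|_{\rm op}\le\frac6{5\sqrt u}\Big(K'+\frac65L\sqrt u\Big)\le\frac{36}{25}\sqrt{\Gamma'/u}\le\kappa(u).$$
Finally,~\eqref{eq:cov} gives
$$|\nabla S_u\varphi(x)|\le K'+|\nabla\varphi_2(x)|+L\,\E_\nu|y-x|\le K'+|\nabla\varphi_2(x)|+Lu\,|\nabla S_u\varphi(x)|+\tfrac65L\sqrt{du}.$$
As $Lu\le1/36$, the growth bound follows.
\end{proof}

The heat equation for $e^{S_u\varphi}$ reads $\partial_uS_u\varphi=\frac12\Delta S_u\varphi+\frac12|\nabla S_u\varphi|^2$. Hence~\eqref{eq:hessian} also gives
\begin{align}\label{eq:time}
|\partial_uS_u\varphi(x)|\le\tfrac d2\kappa(u)+\tfrac12C^2(1+|x|)^2 .
\end{align}
Since $S_u\varphi\to\varphi$ pointwise as $u\to0$, the functions $S_u\varphi$ have at most quadratic growth, uniformly for bounded $u$ in the stated range.

\bigskip
\noindent\underline{\bf Step 3: Comparison of drifts.}
For a function $\phi$ on $\X$ such that $\phi$ and $S_{t-s}\phi$ have at most quadratic growth, define
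$$G(s,t;\phi)=\frac12\int_s^t\|V_r\|^2\,\dd r-\E\phi(Z_t)+\E S_{t-s}\phi(Z_s).$$
Let $\varphi$ be as in Step 2, and let $t'\ge t$ satisfy $\Gamma'(t'-s)\le1/36$. For $s\le r<t'$, put
$$\Phi_r=S_{t'-r}\varphi,\qquad e_r=\nabla\Phi_r(Z_r)-V_r,\qquad f_r=\E_r\nabla\varphi(Z_{t'})-V_r,$$
and let $\Phi_{t'}=\varphi$. We show that
\begin{gather}
D\le G(s,t;\phi),\qquad G(s,t;\Phi_t)=\frac12\int_s^t\|e_r\|^2\,\dd r,\label{eq:dual}\\
\|e_r-f_r\|\le\int_r^{t'}\kappa(t'-v)\,\|e_v\|\,\dd v .\label{eq:volterra}
\end{gather}
Taking $\varphi=\Psi_{t'}$ and $K'=K$ gives $e_r=e(r,t')$ and $f_r=\delta(r,t')$. So these statements, together with~\eqref{eq:hessian}, prove part (ii).

\begin{proof}
The variable $F=\phi(Z_t)-S_{t-s}\phi(Z_s)$ satisfies $\E_We^F=1$. It has the same finite mean under $\wht R$ and $R^\ast$, because their marginals agree at $s$ and $t$. By~\eqref{eq:DV}, $\KL(\wht R\,\|\,W)\ge\E F$. Proposition~\ref{prop:csiszar} now gives $D\le G(s,t;\phi)$.

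For $r<t'$ we have $\partial_r\Phi_r+\frac12\Delta\Phi_r+\frac12|\nabla\Phi_r|^2=0$. Write $\beta_r=\nabla\Phi_r(Z_r)$. It\^o's formula under $R^\ast$ gives
\begin{align}
\dd\Phi_r(Z_r)&=\big(\beta_r\cdot V_r-\tfrac12|\beta_r|^2\big)\,\dd r+\beta_r\cdot\dd B_r,\label{eq:ito1}\\
\dd\beta_r&=-\nabla^2\Phi_r(Z_r)\,e_r\,\dd r+\nabla^2\Phi_r(Z_r)\,\dd B_r .\label{eq:ito2}
\end{align}
By~\eqref{eq:hessian}, $\|e_r\|$ is bounded on $[s,t')$, and both stochastic integrals are martingales on compact subintervals of $[s,t')$. Taking expectations in~\eqref{eq:ito1} gives the identity in~\eqref{eq:dual}. When $t=t'$, we pass to the endpoint by dominated convergence, using the uniform quadratic growth of $\Phi_r$.

For $r<r'<t'$, equation~\eqref{eq:ito2} gives
\begin{align}\label{eq:prelimit}
\|\beta_r-\E_r\beta_{r'}\|\le\int_r^{r'}\kappa(t'-v)\,\|e_v\|\,\dd v .
\end{align}
It remains to identify the limit of $\beta_{r'}$ as $r'\uparrow t'$. Let $Q$ be Wiener measure on $[s,t']$ started from any fixed point. By~\eqref{eq:cov},
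$$\beta_{r'}=\frac{\E_Q\big[\nabla\varphi(Z_{t'})\,e^{\varphi(Z_{t'})}\,\big|\,\mathcal F_{r'}\big]}{\E_Q\big[e^{\varphi(Z_{t'})}\,\big|\,\mathcal F_{r'}\big]} .$$
By martingale convergence and continuity of paths, $\beta_{r'}\to\nabla\varphi(Z_{t'})$ almost surely under $Q$. The same holds under $R^\ast$, since $R^\ast_{[s,t']}\ll W^{\rho_s}_{[s,t']}$. By the growth bound in~\eqref{eq:hessian}, the convergence also holds in $L^2(R^\ast)$. Letting $r'\uparrow t'$ in~\eqref{eq:prelimit} proves~\eqref{eq:volterra}.
\end{proof}

\bigskip
\noindent\underline{\bf Step 4: The sharp constant and conclusion.}
Work in the setting of (iii), with $\eta\le1/2$. Put $Y=\nabla\chi(Z_t)$ and
$$g_r=\Big\|\int_r^ta_v\,\dd v-\frac h2Y\Big\|.$$
We show that
\begin{align}\label{eq:g}
\sqrt{2D}\le\Big(\int_s^tg_r^2\,\dd r\Big)^{1/2}+\frac\eta{1-\eta}\,\sqrt h\sup_{s\le r\le t}g_r .
\end{align}

\begin{proof}
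Identity~\eqref{eq:acc} need not hold at the endpoint $t$, so we approach it from the left. Choose $s<t'_n<t$ with $t'_n\uparrow t$ such that~\eqref{eq:acc} holds at $(r,t'_n)$ for a.e.\ $r<t'_n$. Let
$$\varphi_n=\Psi_{t'_n}-\frac h2\chi .$$
Step 2 applies to $\varphi_n$ with $K'=K+hM/2$ and a constant $C$ independent of $n$. Moreover $\Gamma'h\le1/36$ and $\int_0^h\kappa=\eta$.

Apply Step 3 to $\varphi_n$, with both $t$ and $t'$ replaced by $t'_n$. For a.e.\ $r\in[s,t'_n]$,
$$f_r=\E_r\Big[\int_r^{t'_n}a_v\,\dd v-\frac h2\nabla\chi(Z_{t'_n})\Big].$$
Hence $\|f_r\|\le g_r+o(1)$ as $n\to\infty$, uniformly in such $r$. Taking essential suprema in~\eqref{eq:volterra} gives $\operatorname{ess\,sup}\|e_r\|\le(1-\eta)^{-1}\operatorname{ess\,sup}\|f_r\|$. Substituting this back into~\eqref{eq:volterra}, we get
$$\|e_r\|\le g_r+\frac\eta{1-\eta}\sup_vg_v+o(1)\qquad\text{for a.e. }r\in[s,t'_n].$$
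By~\eqref{eq:dual}, $\limsup_n\sqrt{2G(s,t'_n;\varphi_n)}$ is therefore at most the right side of~\eqref{eq:g}.

On the other hand, $D\le G(s,t;\varphi_n)$, and
$$G(s,t;\varphi_n)-G(s,t'_n;\varphi_n)=\frac12\int_{t'_n}^t\|V_r\|^2\,\dd r-\E\big[\varphi_n(Z_t)-\varphi_n(Z_{t'_n})\big]+\E\big[(S_{t-s}\varphi_n-S_{t'_n-s}\varphi_n)(Z_s)\big].$$
The first term tends to zero. So does the second, because $\nabla\varphi_n$ has linear growth uniformly in $n$ and $\|Z_t-Z_{t'_n}\|\to0$. The third tends to zero by~\eqref{eq:time}. This proves~\eqref{eq:g}.
\end{proof}

Suppose first that $\Gamma h\le1/72$, and take $\chi=0$. Then $\eta\le3/\sqrt{72}$, so $\eta/(1-\eta)\le3/5$. Also $g_r\le\sqrt{(t-r)A}$. Hence~\eqref{eq:g} gives
$$\sqrt{2D}\le\Big(\frac1{\sqrt2}+\frac35\Big)h\sqrt A\le h\sqrt{2A},$$
that is, $D\le h^2A$.

For general $\chi$, we have $g_r\le|t-r-\frac h2|\,\|Y\|+\sqrt h\,\sigma$ and $\sqrt h\,\|Y\|\le\sqrt A+\sigma$. Therefore
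$$\Big(\int_s^tg_r^2\,\dd r\Big)^{1/2}\le\frac{h(\sqrt A+\sigma)}{\sqrt{12}}+h\sigma,\qquad\sqrt h\,\sup_rg_r\le\frac h2\big(\sqrt A+3\sigma\big).$$
Since $\eta/(1-\eta)\le2\eta\le1$, inequality~\eqref{eq:g} gives
$$\sqrt{2D}\le h\big(\sqrt{A/12}+\eta\sqrt A+3\sigma\big).$$
Together with~\eqref{eq:sharp-lower}, this proves~\eqref{eq:one-sharp} and completes the proof of Theorem~\ref{thm:one}. \qed

\end{document}
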